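# Relating reweighted $\ell_1$ methods and the global minimum of $\ell_p$ regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iteratively reweighted $\ell_1$ (IRL1) methods for $\ell_p$ regularization, $0<p<1$, are known to reach stationary points. We determine how close they come to the global minimum. Suppose the smoothing parameter starts large and decreases slowly, at the same rate in every coordinate. Then IRL1 approximates the global minimum within a factor $O(\kappa^{(1-p)/(2-p)})$ for every nonnegative convex loss with condition number $\kappa$, in every dimension and from every starting point. For underdetermined problems, $\kappa$ may be a restricted condition number. Unless P = NP, no polynomial-time algorithm achieves a factor of smaller order, even for least squares. The common rate matters: if the smoothing parameter is frozen on zero coordinates, as in the smart reweighting rule of Wang, Zeng and Wang, the factor is unbounded at a fixed condition number.

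## 1. Introduction

Nonconvex penalties are widely used to obtain sparse models in statistics, machine learning and signal recovery. We study the $\ell_p$ regularized problem

$$
F^*:=\min_{x\in\mathbb R^n}F(x),\qquad F(x):=f(x)+\lambda\sum_{i=1}^n|x_i|^p, \tag{P}
$$

where $f\ge0$ is convex and differentiable, $\lambda>0$ and $0<p<1$.

A standard approach is IRL1 [6, 14]. It solves a sequence of weighted $\ell_1$ problems with weights $p(|x_i^k|+\epsilon)^{p-1}$ while the smoothing parameter $\epsilon$ tends to zero. Wang, Zeng and Wang [17] proved that the support and signs of the iterates stabilize and that limit points are stationary. They also showed that (P) is locally equivalent to a weighted $\ell_1$ problem. Later work established local rates [18] and the avoidance of strict saddles by damped variants [2].

These results do not control the value of the limit. The origin, for instance, is a local minimizer of every instance of (P). The experiments in [17] indicate that a larger initial $\epsilon$ leads to better solutions, and they favor freezing $\epsilon_i$ whenever $x_i=0$. The choice of $\epsilon$, including coordinate-dependent choices, was already posed as a question in [6].

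Problem (P) is strongly NP-hard [7], even with a polynomially large additive error [8]. Those results are not expressed in terms of conditioning. Statistical guarantees are available for multistage convex relaxation [19] and for stationary points of weakly concave penalties [13], but these penalties have finite slope at zero. For cardinality constraints, Axiotis and Sviridenko [1] match the best $K$-sparse objective value with $O(\kappa K)$ nonzeros. Lin, Mirrokni and Woodruff [12] proved that this exponent of $\kappa$ is optimal under a small-set expansion hypothesis. We know of no earlier dimension-free approximation ratio for IRL1 on (P).

### 1.1. Key contributions

Throughout, $\gamma:=(1-p)/(2-p)$.

- With a slow geometric schedule, IRL1 reaches $F(x^k)\le C_p\kappa^\gamma F^*$, where $C_p$ depends only on $p$. Theorem 2.8 proves a stronger additive bound that needs curvature only along sparse directions.
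- Approximation within $\kappa^\gamma/200$ is NP-hard for least squares (Theorem 3.2). For $p=1/2$, the best achievable order is therefore $\kappa^{1/3}$, and IRL1 attains it.
- The smart reweighting rule of [17] has no such guarantee. At a fixed condition number, it can erase an arbitrarily strong signal, however large the initial $\epsilon$ and however slow its decrease (Theorem 4.1).

Our constants and our conditions on the schedule are conservative. We have not tried to optimize them.

### 1.2. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\mathcal I(x)$ for the support of $x$. The vector $x_{\mathcal S}$ agrees with $x$ on $\mathcal S$ and vanishes elsewhere. The all-ones vector is $\mathbf 1$, and $[q]=\{1,\dots,q\}$. Finally,
$$D_f(y,x):=f(y)-f(x)-\nabla f(x)^T(y-x).$$

## 2. Iteratively reweighted $\ell_1$ methods

We consider the framework of [17] with one smoothing parameter shared by all coordinates.

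**Algorithm 1 (IRL1).** Choose $x^0\in\mathbb R^n$, $\epsilon_0>0$ and $\mu\in(0,1)$. For $k=0,1,\dots$:

1. Set $w_i^k=p(|x_i^k|+\epsilon_k)^{p-1}$.
2. Choose $x^{k+1}\in\arg\min_x\{Q_k(x)+\lambda\sum_iw_i^k|x_i|\}$.
3. Set $\epsilon_{k+1}=\mu\epsilon_k$.

**Assumption 2.1.** The loss $f\ge0$ is convex and differentiable. There are constants $0<\alpha\le L$ and an integer $s\ge1$ such that
$$\tfrac\alpha2\|h\|^2\le D_f(x+h,x)\le\tfrac L2\|h\|^2\quad\text{for all $x$ and all $h$ with }|\mathcal I(h)|\le s.$$

**Assumption 2.2.** Each model $Q_k$ is convex, has a $\beta$-Lipschitz gradient, and satisfies $Q_k\ge f$ and $Q_k(x^k)=f(x^k)$.

These assumptions imply $\nabla Q_k(x^k)=\nabla f(x^k)$ and $\beta\ge\alpha$. If $\nabla f$ is $\beta$-Lipschitz, both the exact model $Q_k=f$ and the proximal first-order model with parameter $\beta$ qualify.

Set
$$\kappa=L/\alpha,\qquad \tau=(8\lambda/\alpha)^{1/(2-p)},\qquad \tau_L=(8\lambda/L)^{1/(2-p)},\qquad\sigma=1/\mu-1.$$
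The following constants depend only on $p$:
$$c_0=2^p-1,\quad b=2+\frac p{1-p},\quad C_1=\frac4{c_0}+\frac{1024}{p^2},\quad C_2=2C_1^{(1-p)/p}(6+b)^{1/(1-p)}\ge16.$$

The guarantee is stated in terms of a reference point $z$, which the algorithm does not know.

**Assumption 2.3.** The point $z\in\mathbb R^n$ and the number $E>0$ satisfy
$$E\ge f(z)+\lambda\sum_i\min\{|z_i|,\tau\}^p,\qquad \epsilon_0\ge\tau\max\{1,F(x^0)/E\}^{1/p}.$$
With $N:=E/(\lambda\tau^p)$, one of the following holds:

- (a) $s\ge n$ and $\sigma\le\lambda\tau^{p-2}/(28\beta)$;
- (b) $s\ge4C_1C_2\kappa N$ and $\sigma\le\lambda\epsilon_0^{p-2}/(28\beta)$.

The number $N$ is an effective sparsity. Each entry of $z$ contributes at most one to its lower bound, whatever the size of the entry. In case (a) we may enlarge $s$, so we assume $s\ge4C_1C_2\kappa N$ in both cases. In both cases $\sigma\le\alpha/(224\beta)$.

Assumptions 2.1–2.3 are in force through Theorem 2.8. The analysis has three phases. While $\epsilon\ge\tau$, the curvature of $f$ dominates the concavity of the penalty, as in graduated nonconvexity [3]. Between $\tau$ and a constant multiple of $\tau_L$, the smoothed objective grows by a factor of order at most $(\tau/\tau_L)^{1-p}=\kappa^\gamma$. After that, the support is too small for it to grow much further.

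### 2.1. Descent of the smoothed objective

For $\epsilon\ge0$ define
$$\phi_\epsilon(t)=\lambda\big[(|t|+\epsilon)^p-\epsilon^p\big],\qquad P_\epsilon(x)=\sum_i\phi_\epsilon(x_i),\qquad\Phi_\epsilon=f+P_\epsilon .$$
Thus $\Phi_0=F$. The function $\Phi_\epsilon$ is the merit function of [17] minus $n\lambda\epsilon^p$. This subtraction removes the dimension, at the price that $\Phi_\epsilon$ increases as $\epsilon$ decreases.

The function $\phi_\epsilon$ is increasing and concave on $[0,\infty)$ and vanishes at zero, so it is subadditive. For $0\le\epsilon'\le\epsilon$, the formula $\phi_\epsilon(t)=\lambda p\int_0^{|t|}(y+\epsilon)^{p-1}dy$ gives
$$0\le\phi_{\epsilon'}-\phi_\epsilon\le\lambda(\epsilon^p-\epsilon'^p),\qquad\phi_{\mu\epsilon}\le\mu^{p-1}\phi_\epsilon. \tag{2.1}$$
If $r\ge\epsilon$ and $r>0$, then
$$\phi_\epsilon(t)\ge c_0\lambda r^p\min\{t/r,(t/r)^p\}\qquad(t\ge0). \tag{2.2}$$
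For $t\le r$ this follows from the concavity of $\phi_r$. For $t\ge r$ it follows from $\phi_\epsilon(t)\ge\phi_t(t)$.

**Proposition 2.4.** Let $d_k=\Phi_{\epsilon_k}(x^k)-\Phi_{\epsilon_k}(x^{k+1})$. Then
$$d_k\ge\tfrac1{2\beta}\|\nabla Q_k(x^{k+1})-\nabla f(x^k)\|^2. \tag{2.3}$$
If $\lambda\epsilon_k^{p-2}\le\omega\le\beta$ and $t=\omega/\beta$, then
$$\Phi_{\epsilon_k}(x^{k+1})\le(1-t)\Phi_{\epsilon_k}(x^k)+t\big[\Phi_{\epsilon_k}(z)+\omega\|x^k-z\|^2-D_f(z,x^k)\big]. \tag{2.4}$$

*Proof.* The function
$$G_k(x)=Q_k(x)+P_{\epsilon_k}(x^k)+\lambda\sum_iw_i^k(|x_i|-|x_i^k|)$$
majorizes $\Phi_{\epsilon_k}$, agrees with it at $x^k$, and is minimized at $x^{k+1}$. The optimality condition gives
$$d_k\ge G_k(x^k)-G_k(x^{k+1})\ge D_{Q_k}(x^k,x^{k+1}).$$
The standard lower bound on $D_{Q_k}$ for a convex function with $\beta$-Lipschitz gradient yields (2.3).

For (2.4), we compare with the point $x^k+t(z-x^k)$, as in [15]. By convexity of $|\cdot|$,
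$$G_k(x^{k+1})\le\Phi_{\epsilon_k}(x^k)+t\nabla f(x^k)^T(z-x^k)+\tfrac{\beta t^2}2\|z-x^k\|^2+t\lambda\sum_iw_i^k(|z_i|-|x_i^k|).$$
Since $|\phi_{\epsilon_k}''|\le\omega$ on $(0,\infty)$,
$$\lambda\sum_iw_i^k(|z_i|-|x_i^k|)\le P_{\epsilon_k}(z)-P_{\epsilon_k}(x^k)+\tfrac\omega2\|z-x^k\|^2 .$$
Substitute this bound and the definition of $D_f$, and use $\beta t=\omega$. ∎

### 2.2. Consequences of restricted curvature

The iterates need not be sparse, so we first extend the curvature bound to all directions.

Let $\mathcal S=\{i:|z_i|>\tau\}$. Then $|\mathcal S|\le N$, and $s':=s-|\mathcal S|\ge s/2$. Given $h\in\mathbb R^n$, let $\mathcal T$ consist of $\mathcal S$ and the $s'$ indices outside $\mathcal S$ with the largest $|h_i|$, or all of them if there are fewer. Define
$$\bar h=\max\{\|h_{\mathcal T^c}\|_\infty,\ \|h_{\mathcal T^c}\|_1/s'\},\qquad R(h)=3\kappa s'\bar h^2 .$$
In case (a), $R\equiv0$. The next lemma uses the polytope decomposition of [5] and a concavity comparison in the spirit of [10].

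**Lemma 2.5.** For all $y,h\in\mathbb R^n$ and $\epsilon\ge0$,
$$\|h\|^2\le\tfrac4\alpha D_f(y+h,y)+R(h),\qquad s'\phi_\epsilon(\bar h)\le P_\epsilon(h_{\mathcal S^c}).$$

*Proof.* The vector $-h_{\mathcal T^c}$ lies in the polytope $\{g:\|g\|_\infty\le\bar h,\ \|g\|_1\le s'\bar h\}$, whose vertices have at most $s'$ nonzeros. The function $D(g)=D_f(y+g,y)$ is convex. Hence
$$D(-h_{\mathcal T^c})\le\tfrac L2s'\bar h^2,\qquad \|h_{\mathcal T^c}\|^2\le s'\bar h^2.$$
Since $|\mathcal T|\le s$, we also have
$$\tfrac\alpha8\|h_{\mathcal T}\|^2\le D(h_{\mathcal T}/2)\le\tfrac12D(h)+\tfrac12D(-h_{\mathcal T^c}).$$
Together these give the first inequality.

For the second, assume $\bar h>0$. If $\bar h=\|h_{\mathcal T^c}\|_\infty$, the $s'$ entries in $\mathcal T\setminus\mathcal S$ all have magnitude at least $\bar h$. Otherwise $\|h_{\mathcal T^c}\|_1=s'\bar h$, and we sum the inequality $\phi_\epsilon(h_i)\ge|h_i|\phi_\epsilon(\bar h)/\bar h$ over $\mathcal T^c$. ∎

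We measure progress after subtracting the penalty on the large entries of $z$. For $\epsilon\ge0$ put $r=\max\{\epsilon,\tau\}$ and $E_\epsilon=N\lambda r^p\ge E$, and define
$$V_\epsilon(x)=\Phi_\epsilon(x)-P_\epsilon(z_{\mathcal S}),\qquad U_\epsilon(x)=E+f(x)+P_\epsilon(x_{\mathcal S^c}).$$
Note that $V_\epsilon(z)\le E$.

**Lemma 2.6.** For any $x$ and $\epsilon\ge0$, let
$$u=\frac{U_\epsilon(x)}{E_\epsilon},\qquad v=3+\frac{V_\epsilon(x)}{E_\epsilon},\qquad\rho=\frac{R(x-z)}{Nr^2}.$$

- (i) We have $0<u\le4v$ and $\|x-z\|^2\le(u+\rho)Nr^2$.
- (ii) If $v\le3C_2\kappa$, then $\rho\le(v/6)^2$ and $u\le v+2v^p$.

*Proof.* Let $h=x-z$. Apply Lemma 2.5 at $y=(x+z)/2$ to $\pm h/2$ and add. Since $f(y)\ge0$,
$$\|h\|^2\le\tfrac8\alpha\big(f(x)+f(z)\big)+R(h)\le(u+\rho)Nr^2,$$
where the last step uses $\alpha r^2\ge8\lambda r^p$.

By subadditivity and Hölder's inequality,
$$P_\epsilon(z_{\mathcal S})-P_\epsilon(x_{\mathcal S})\le\lambda\sum_{i\in\mathcal S}|h_i|^p\le\lambda N^{1-p/2}\|h\|^p\le E_\epsilon(u+\rho)^{p/2}.$$
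Consequently
$$u\le v-2+u^{p/2}+\rho^{p/2}. \tag{2.5}$$

Put $\nu=N/(c_0s')$, $\delta=(3\kappa\nu/c_0)^{1/2}$ and $\chi=\bar h/r$, so that $\rho=(\delta\chi/\nu)^2$. From $s'\ge2C_1C_2\kappa N$ and $c_0\ge p\log2$ we obtain $\delta^2\le1/(300C_2)$. In particular, $\nu\le\delta\le1/24$.

Subadditivity gives $P_\epsilon(h_{\mathcal S^c})\le U_\epsilon(x)$. Lemma 2.5 and (2.2) therefore give $\min\{\chi,\chi^p\}\le\nu u$. There are two cases:

- If $\nu u\le1$, then $\chi\le\nu u$, so $\rho\le(\delta u)^2$.
- If $\nu u>1$, then $\chi^p\le\nu u$, so $\rho^{p/2}\le(\delta/\nu)^p\nu u\le\delta u$.

In both cases $\rho^{p/2}\le1+\delta u$. Also $u^{p/2}\le1+u/2$. Thus (2.5) yields $u\le4v$, proving (i).

If $v\le3C_2\kappa$, then $\nu u\le4C_2\delta^2\le1$. The first case applies and gives $\rho\le(4\delta v)^2\le(v/6)^2$. Now (2.5) gives $u\le v-2+2v^{p/2}+v^p\le v+2v^p$. ∎

From now on, write $V_k=V_{\epsilon_k}(x^k)$ and $v_k=3+V_k/E_{\epsilon_k}$.

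### 2.3. Size of the support

The support theorem of [17] rests on the observation that a coordinate with a large weight must vanish. The next lemma is a dimension-free counting version of that observation.

**Lemma 2.7.** If $\epsilon_k\le\tau_L$ and $v_k\le3C_2\kappa^\gamma$, then
$$\lambda\tau_L^p\,|\mathcal I(x^{k+1})|\le C_1\big(v_kE+\beta d_k/L\big).$$

*Proof.* Let $\theta=\lambda p\tau_L^{p-1}/4$, so that $\theta^2=p^2L\lambda\tau_L^p/128$. If $x_i^{k+1}\ne0$ and $|x_i^k|<\tau_L$, then
$$|\nabla_iQ_k(x^{k+1})|=\lambda w_i^k\ge2\theta.$$
Hence $\mathcal I(x^{k+1})\subseteq\mathcal S\cup\mathcal J_1\cup\mathcal J_2\cup\mathcal J_3$, where
$$\mathcal J_1=\{i\notin\mathcal S:|x_i^k|\ge\tau_L\},\qquad\mathcal J_2=\{i:|\nabla_if(x^k)|\ge\theta\},$$
$$\mathcal J_3=\{i:|\nabla_iQ_k(x^{k+1})-\nabla_if(x^k)|\ge\theta\}.$$

By (2.2) and Lemma 2.6,
$$\lambda\tau_L^p(|\mathcal S|+|\mathcal J_1|)\le U_{\epsilon_k}(x^k)/c_0\le4v_kE/c_0.$$
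By (2.3), $\lambda\tau_L^p|\mathcal J_3|\le256\beta d_k/(p^2L)$.

For $|\mathcal J|\le s$, the inequality $f(x^k-\nabla_{\mathcal J}f(x^k)/L)\ge0$ implies $\|\nabla_{\mathcal J}f(x^k)\|^2\le2Lf(x^k)$. Therefore
$$\min\{|\mathcal J_2|,s\}\le\frac{1024\,v_kE}{p^2\lambda\tau_L^p}\le3C_1C_2\kappa^{1/(2-p)}N<s.$$
So the first bound in this display holds for $|\mathcal J_2|$ itself. Adding the three estimates proves the lemma. ∎

### 2.4. Global approximation guarantee

**Theorem 2.8.** Suppose Assumptions 2.1–2.3 hold. For every $k\ge1$ with $\epsilon_{k-1}^p<\alpha\tau_L^p/(C_1\beta)$,
$$F(x^k)-F^*\le6C_2\,\kappa^\gamma E,\qquad\|x^k-z\|^2\le8C_2^2\,\kappa^{2\gamma}E/\alpha .$$
In particular, the iterates are bounded and every limit point satisfies both inequalities.

*Proof.* Put $a=\mu^{p-1}$ and $\tau_*=C_1^{-1/p}\tau_L$. Let $k_1\le k_2$ be the first indices with $\epsilon_k<\tau$ and $\epsilon_k<\tau_*$, respectively.

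The term $-P_\epsilon(z_{\mathcal S})$ does not increase when $\epsilon$ decreases. Applying the two parts of (2.1) on $\mathcal S$ and $\mathcal S^c$ therefore gives
$$V_{k+1}\le V_k-d_k+(a-1)U_{\epsilon_k}(x^{k+1})+(1-\mu^p)N\lambda\epsilon_k^p. \tag{2.6}$$
Both $a-1$ and $1-\mu^p$ are at most $\sigma$. Also $V_{\epsilon_k}(x^{k+1})=V_k-d_k\le V_k$, so Lemma 2.6 bounds $U_{\epsilon_k}(x^{k+1})$ in terms of $v_k$.

*Phase 1: $v_k\le6$ for $k\le k_1$.* Initially $V_{\epsilon_0}(x^0)\le F(x^0)\le E_{\epsilon_0}$, so $v_0\le4$. Suppose $k<k_1$ and $v_k\le6$.

Take $\omega=\lambda\tau^{p-2}$ in case (a) and $\omega=\lambda\epsilon_k^{p-2}$ in case (b). Then $\lambda\epsilon_k^{p-2}\le\omega\le\alpha/8$ and $t=\omega/\beta\ge28\sigma$. By Lemma 2.5,
$$\omega\|x^k-z\|^2-D_f(z,x^k)\le\omega R(x^k-z)\le E_{\epsilon_k}.$$
The last inequality is trivial in case (a). In case (b) it is the bound $\rho\le1$ from Lemma 2.6(ii).

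Now (2.4) gives $V_k-d_k\le(3-t)E_{\epsilon_k}$. Since $U_{\epsilon_k}(x^{k+1})\le24E_{\epsilon_k}$ and $E_{\epsilon_k}\le(1+\sigma)E_{\epsilon_{k+1}}$, inequality (2.6) gives
$$V_{k+1}\le(3-t+25\sigma)E_{\epsilon_k}\le3(1-\sigma)E_{\epsilon_k}\le3E_{\epsilon_{k+1}}.$$
This completes the induction. For $k\ge k_1$ we have $E_{\epsilon_k}=E$.

*Phase 2: $v_k\le C_2\kappa^\gamma$ for $k_1\le k\le k_2$.* Define
$$\bar v_{k_1}=6,\qquad\bar v_{k+1}=a\bar v_k+(a-1)b\,\bar v_k^{\,p}.$$
Concavity of $y\mapsto y^{1-p}$, used twice, gives
$$\bar v_{k+1}^{1-p}\le a^{1-p}\big(\bar v_k^{1-p}+(1-p)(1-a^{-1})b\big)\le a^{1-p}(\bar v_k^{1-p}+b)-b.$$
Hence, for $k\le k_2$,
$$\bar v_k\le a^{k_2-k_1}(6+b)^{1/(1-p)}\le\Big(\frac\tau{\mu\tau_*}\Big)^{1-p}(6+b)^{1/(1-p)}\le C_2\kappa^\gamma.$$

Suppose $k<k_2$ and $v_k\le\bar v_k$. Then (2.6) and Lemma 2.6(ii) give
$$v_{k+1}\le\bar v_k+(a-1)(\bar v_k+2\bar v_k^{\,p})+(1-\mu^p).$$
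Since $1-\mu^p\le p\log(1/\mu)\le\frac p{1-p}(a-1)$ and $\bar v_k\ge1$, the right side is at most $\bar v_{k+1}$. The claim follows by induction.

*Phase 3: $v_k\le3C_2\kappa^\gamma$ for $k\ge k_2$.* Suppose the bound holds at $k$. For $0\le\epsilon'\le\epsilon_k$, inequality (2.1) and Lemma 2.7 give
$$V_{\epsilon'}(x^{k+1})\le V_k-d_k+\frac{\epsilon_k^p-\epsilon'^p}{\tau_*^p}\big(v_kE+\beta d_k/L\big). \tag{2.7}$$
Let $\Delta_k=(\epsilon_k^p-\epsilon_{k+1}^p)/\tau_*^p$. Then $\Delta_k\le\sigma\le L/\beta$ and $\sum_{k\ge k_2}\Delta_k\le1$. Taking $\epsilon'=\epsilon_{k+1}$ yields $v_{k+1}\le(1+\Delta_k)v_k$. The product of all these factors is less than $3$, which completes the induction.

*Conclusion.* If $\epsilon_k^p<\alpha\tau_*^p/\beta$, then $k\ge k_2$, and (2.7) with $\epsilon'=0$ gives
$$F(x^{k+1})-P_0(z_{\mathcal S})\le V_k+v_kE=(2v_k-3)E.$$
Lemma 2.6(i), applied with $\epsilon=0$ at a global minimizer, gives $F^*-P_0(z_{\mathcal S})\ge-3E$. Subtracting proves the first inequality of the theorem.

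The second follows from $\|x^k-z\|^2\le(4v_k+v_k^2/36)N\tau^2$, together with $N\tau^2=8E/\alpha$ and $C_2\ge16$. ∎

**Corollary 2.9.** Let $f\ge0$ be $\alpha$-strongly convex with $L$-Lipschitz gradient, and let $F^*>0$. Use the exact or the proximal first-order model with $\beta=L$, and choose
$$1/\mu=1+1/(224\kappa),\qquad\epsilon_0\ge\tau\big(F(x^0)/F^*\big)^{1/p}.$$
After $O_p(\kappa\log(2\kappa\epsilon_0/\tau))$ iterations, every iterate satisfies
$$F(x^k)\le(1+6C_2\kappa^\gamma)F^*.$$

*Proof.* Apply case (a) with $z$ a global minimizer and $E=F^*$. ∎

A valid $\epsilon_0$ can be computed from the data. Indeed, $\sqrt f$ is $\sqrt{L/2}$-Lipschitz and $\sum_i|x_i|^p\ge\|x\|^p$, so
$$F^*\ge\min\big\{f(0)/4,\ \lambda(f(0)/2L)^{p/2}\big\}.$$

**Corollary 2.10.** There is a constant $C$, depending only on $p$, with the following property. Let $A\in\mathbb R^{m\times n}$ have independent $\mathcal N(0,1/m)$ entries, with $1\le K\le n$ and $m\ge CK\log(en/K)$. With probability at least $1-2e^{-m/C}$, the following holds for all $K$-sparse $z$, all $y$ and all $\lambda>0$ with $\|y-Az\|^2\le K\lambda^{2/(2-p)}$.

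For $f(x)=\frac12\|Ax-y\|^2$, models satisfying Assumption 2.2, any $x^0$, any sufficiently large $\epsilon_0$, and $\sigma\le\lambda\epsilon_0^{p-2}/(28\beta)$, all sufficiently late iterates satisfy
$$F(x^k)-F^*+\|x^k-z\|^2\le CK\lambda^{2/(2-p)}.$$

*Proof.* By the Gaussian restricted isometry theorem [9, Chapter 9], with the stated probability $\frac12\|h\|^2\le\|Ah\|^2\le2\|h\|^2$ for all $s$-sparse $h$, where $s=\min\{n,\lceil32C_1C_2K\rceil\}$. Apply Theorem 2.8 with $\alpha=1/2$, $\kappa=4$ and $E=2K\lambda\tau^p$. ∎

**Remark 2.11.** A lower bound on $\epsilon_0/\tau$ is necessary, in agreement with the experiments of [17]. Take $n=1$, $x^0=0$ and $f(x)=\frac\alpha2(x-y)^2$ with $y=\lambda p\epsilon_0^{p-1}/\alpha$. All iterates are zero, while
$$F(0)/F^*\ge F(0)/F(y)=4(p/8)^{2-p}(\tau/\epsilon_0)^{(1-p)(2-p)}.$$

## 3. Connection with polynomial-time approximability

We now show that the order $\kappa^\gamma$ in Corollary 2.9 is optimal unless P = NP.

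We reduce from smooth label cover. An instance consists of a regular graph $(\mathcal V,\mathcal E)$ and, for each edge $e=vw$, two maps $\pi_{ev},\pi_{ew}:[K]\to[K']$. A labeling $l:\mathcal V\to[K]$ satisfies $e$ if $\pi_{ev}(l(v))=\pi_{ew}(l(w))$. We use the following theorem of [11], in the form given in [4, Theorem 2.1].

*For all $\zeta,\xi>0$ there are integers $K,K'$, and an integer $t$ depending only on $\zeta$, such that it is NP-hard to distinguish instances in which some labeling satisfies every edge (YES) from instances in which every labeling satisfies less than a $\zeta$ fraction of the edges (NO). The instances may be assumed to have three properties:*

1. *For each $v$ and $i\ne j$, at most a $\xi$ fraction of the edges $e$ at $v$ have $\pi_{ev}(i)=\pi_{ev}(j)$.*
2. *Every fiber of every $\pi_{ev}$ has at most $t$ elements.*
3. *Every set of $\delta|\mathcal V|$ vertices contains at least $\delta^2|\mathcal E|/2$ edges.*

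Let $\mathcal H$ be the linear space of families $g=(g_v)_{v\in\mathcal V}$, $g_v\in\mathbb R^K$, that satisfy
$$\sum_{i:\pi_{ev}(i)=j}g_v(i)=\sum_{i:\pi_{ew}(i)=j}g_w(i)\qquad(e=vw,\ j\in[K']). \tag{3.1}$$
This space and the following decoding argument come from [11, 4]. We include the argument in the form we need.

**Lemma 3.1.** For all $B,\eta>0$ one can choose $\zeta,\xi$ so that the following holds in every NO instance. If $g\in\mathcal H$ and $\sum_v\|g_v\|^2\le B|\mathcal V|$, then $\|g_v\|_\infty\le\eta$ for at least half of the vertices.

*Proof.* Put $M=\max\{1,64B/\eta^2\}$. Choose $\zeta=1/(64M^2)$ and then $\xi=1/(64M^2t^4)$.

Suppose the conclusion fails. By Markov's inequality, a set $\mathcal V_0$ of at least a quarter of the vertices has $\|g_v\|_\infty>\eta$ and $\|g_v\|^2\le4B$. For $v\in\mathcal V_0$, the sets
$$\mathcal A_v=\{i:|g_v(i)|\ge\eta/4\},\qquad\mathcal B_v=\{i:|g_v(i)|\ge\eta/(4t)\}$$
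have at most $M$ and $Mt^2$ elements, respectively.

By property 3, $\mathcal V_0$ contains at least $|\mathcal E|/32$ edges. By property 1, at most $\xi M^2t^4|\mathcal E|=|\mathcal E|/64$ of them have an endpoint $v$ at which $\pi_{ev}$ is not injective on $\mathcal B_v$.

Take one of the remaining edges $e=vw$ and a label $i$ with $|g_v(i)|>\eta$. For $j=\pi_{ev}(i)$, the left side of (3.1) has magnitude at least $3\eta/4$. On the right side, at most one label lies in $\mathcal B_w$, and the other labels contribute at most $\eta/4$. So some $i'\in\mathcal A_w$ has $\pi_{ew}(i')=j$.

Now label each $v\in\mathcal V_0$ independently and uniformly from $\mathcal A_v$. The expected fraction of satisfied edges is at least $1/(64M^2)=\zeta$, a contradiction. ∎

**Theorem 3.2.** Fix a rational $p\in(0,1)$ and a number $\kappa$ with $\kappa^\gamma\ge200$. It is NP-hard to approximate (P) within the factor $\kappa^\gamma/200$, even for $f(x)=\frac12\|Ax-y\|^2$ with rational data and $I\preceq A^TA\preceq\kappa I$.

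*Proof.* Let $J=\lfloor\sqrt\kappa\rfloor$ and $q=\lceil J^{2/(2-p)}\rceil\ge2$. Take a smooth label cover instance with the parameters given by Lemma 3.1 for $B=J^2$ and $\eta=1/(16q)$.

Index the coordinates by $\mathcal V\times[q]^K$, so that $n=|\mathcal V|q^K$. Let $\chi(1)=q-1$ and $\chi(j)=-1$ for $j\ne1$, and define
$$(\mathcal Lg)_{v,\omega}=\sum_{i=1}^Kg_v(i)\chi(\omega_i).$$
Under the uniform distribution on $[q]$, the function $\chi$ has mean zero and variance $q-1$. Hence
$$\|\mathcal Lg\|^2=\frac{n(q-1)}{|\mathcal V|}\sum_v\|g_v\|^2. \tag{3.2}$$

Let $\Pi$ be the orthogonal projector onto $\mathcal L\mathcal H$, and set
$$A=\Pi+J(I-\Pi),\qquad y=A\mathbf 1,\qquad\lambda=J^2.$$
Since $q$ and $K$ are constants, these rational data can be computed in polynomial time. Moreover $I\preceq A^TA\preceq\kappa I$. With $h=\Pi(x-\mathbf 1)$,
$$F(x)=\tfrac12\|h\|^2+J^2\sum_{i=1}^n\Big[\tfrac12(x_i-1-h_i)^2+|x_i|^p\Big]. \tag{3.3}$$

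*YES case.* Let $g_v$ be the standard basis vector of the label of $v$ in a satisfying labeling. Then $g\in\mathcal H$. The point $x=\mathbf 1+\mathcal Lg$ has $n/q$ entries equal to $q$, and its other entries are zero. Thus
$$F^*\le n\big[(q-1)/2+J^2q^{p-1}\big]\le\tfrac32nJ^{2/(2-p)}.$$

*NO case.* Suppose $F(x)<nJ^2/64$, and write $h=\mathcal Lg$ with $g\in\mathcal H$. By (3.2), (3.3) and Lemma 3.1, at least half of the vertices have $\|g_v\|_\infty\le\eta$.

Fix such a vertex. For uniform $\omega$, the value $h_{v,\omega}$ is a sum of independent centered variables bounded by $1/16$. Let $\varsigma$ be its standard deviation.

- If $\varsigma\le1/4$, Chebyshev's inequality gives $\Pr(h_{v,\omega}\ge-1/2)\ge3/4$.
- If $\varsigma>1/4$, we use the Berry–Esseen theorem [16]. It bounds the Kolmogorov distance to the normal law by the sum of the third absolute moments divided by $\varsigma^3$, which here is at most $1/(16\varsigma)<1/4$. Hence $\Pr(h_{v,\omega}\ge0)\ge1/4$.

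So at least $n/8$ coordinates have $1+h_i\ge1/2$. For each of them the bracket in (3.3) is at least $1/8$, because $|x_i|^p\ge\min\{|x_i|,1\}$. This contradicts $F(x)<nJ^2/64$. Therefore $F^*\ge nJ^2/64$.

The ratio between the two cases is at least $J^{2\gamma}/96\ge\kappa^\gamma/192$. An approximation within $\kappa^\gamma/200$ would distinguish them. ∎

## 4. Smart $\epsilon$ updating

The smart reweighting rule of [17] gives each coordinate its own parameter, starting from $\epsilon_i^0=\epsilon_0$. With geometric reduction it reads
$$\epsilon_i^{k+1}=\begin{cases}\epsilon_i^k,&x_i^{k+1}=0,\\ \mu\epsilon_i^k,&x_i^{k+1}\ne0.\end{cases}\tag{SR}$$
This rule never reduces a parameter faster than Algorithm 1 does. Nevertheless it loses the guarantee. We prove this for exact subproblems, which for least squares coincide with the Newton model of [17].

**Theorem 4.1.** For every $p\in(0,1)$ and $M>0$ there is a least squares instance of (P) with $\lambda=1$,
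$$\tfrac1{35}I\preceq\nabla^2f\preceq74I,\qquad F(0)\ge MF^*>0,$$
and the following property. For all sufficiently large $\epsilon_0$ and all $\mu$ sufficiently close to $1$, IRL1 with $Q_k=f$, $x^0=0$ and rule (SR) has $x^k=0$ for all large $k$.

On the same instances, Theorem 2.8 bounds the ratio of Algorithm 1 by a constant depending only on $p$.

The example contains large signal coordinates and blocks of many small coordinates. Under (SR), the parameters of the blocks stay frozen while those of the signal become tiny. From then on, a signal coordinate that reaches zero stays there. The blocks are then activated in turn, and each, as it returns to zero, pushes the next signal coordinate to zero.

*Proof.* We choose an integer $m$, a number $T$ and an integer $n_0$, in this order, each sufficiently large. Then we take any sufficiently large $\epsilon_0$ and any $\mu$ sufficiently close to $1$. Put
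$$\eta=m^{-1/3},\quad K=740\sqrt m,\quad B=KT,\quad\delta=(T/2)^{p-1},\quad\varrho=\mu^{p-1}\le2.$$
Define recursively
$$\zeta_0=1,\qquad\Lambda_j=3\sum_{i=0}^j\log(8K/\zeta_i),\qquad\zeta_{j+1}=\exp(-\Lambda_j)/800 .$$
These numbers depend only on $m$.

*Step 1: the instance.* There are $m+1$ single coordinates $t_1,\dots,t_{m+1}$, called signals. There are also blocks $c,e,e'$ and $a_j,b_j$ for $1\le j\le m$, each with $n_0$ coordinates.

For each of these $3m+4$ groups, let $\xi_i$ be the sum of its coordinates divided by the square root of its size. Let $x^\perp$ be $x$ minus its group averages. Set
$$f(x)=\tfrac12(\xi-u)^TH^{-1}(\xi-u)+\tfrac12\|x^\perp\|^2 .$$
The targets are
$$u_{t_1}=-T,\quad u_{t_j}=T\ (j\ge2),\quad u_c=0,\quad u_e=8T/\eta,\quad u_{e'}=4T/\eta,\quad u_{a_j}=\zeta_jT,\quad u_{b_j}=\zeta_{j+1}T.$$
Writing $G_j=g_{t_j}$, the matrix $H$ is defined by
$$\begin{aligned}g^THg={}&\sum_{j=1}^m\big[(g_{a_j}+2G_j-2G_{j+1})^2+(g_{b_j}+G_j+4G_{j+1})^2\big]+\sum_{j=1}^{m+1}G_j^2+5G_{m+1}^2\\&+(g_c+\eta G_1)^2+\tfrac12(2g_e+g_c)^2+\tfrac12(2g_{e'}-g_c)^2 .\end{aligned}$$

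The absolute row sums of $H$ are at most $35$. If $g^THg\le1$, then $\|G\|\le1$, $\|g_a\|\le5$, $\|g_b\|\le6$ and $|g_c|,|g_e|,|g_{e'}|\le2$. Hence $\frac1{74}I\preceq H\preceq35I$, which gives the stated bounds on $\nabla^2f$.

We have $F(0)\ge mT^2/70$. Setting the signals to their targets and the blocks to zero gives $F^*\le3000m^{2/3}T^2$ for large $T$. So $F(0)\ge MF^*$ for large $m$.

We assign level $0$ to $c,e,e'$, level $j$ to $a_j$, and level $j+1$ to $b_j$.

*Step 2: the iteration.* Each subproblem has a unique solution. By symmetry, $x^k$ and $\epsilon^k$ are therefore constant on each block. The optimality conditions are
$$\xi^{k+1}=u-Hg^k,\qquad g_i^k\in W_i^k\,\partial|\xi_i^{k+1}|,$$
where $W_i^k=p\sqrt{n_i}\,(|\xi_i^k|/\sqrt{n_i}+\epsilon_i^k)^{p-1}$ and $n_i$ is the size of group $i$. With superscripts omitted and $g_{a_{m+1}}=g_{b_{m+1}}=0$, the rows are
$$\begin{aligned}
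\xi_e&=u_e-2g_e-g_c,\qquad \xi_{e'}=u_{e'}-2g_{e'}+g_c,\\
\xi_c&=-2g_c-g_e+g_{e'}-\eta G_1,\\
\xi_{a_j}&=u_{a_j}-g_{a_j}-2G_j+2G_{j+1},\\
\xi_{b_j}&=u_{b_j}-g_{b_j}-G_j-4G_{j+1},\\
\xi_{t_1}&=-T-(6+\eta^2)G_1-\eta g_c-2g_{a_1}-g_{b_1},\\
\xi_{t_j}&=T-26G_j+2g_{a_{j-1}}-4g_{b_{j-1}}-2g_{a_j}-g_{b_j}\qquad(j\ge2).
\end{aligned}\tag{4.1}$$
Note that $\xi_i^{k+1}$ and $g_i^k$ never have opposite signs. Comparison with the origin gives $f(x^{k+1})\le f(0)$. Since $\|u\|\le10\sqrt m\,T$, it follows that $\|g^k\|,\|\xi^k\|\le B$.

Call group $i$ active at step $k$ if $\xi_i^{k+1}\ne0$. For a block, define $\bar W_i^k=p\sqrt{n_0}\,(\epsilon_i^k)^{p-1}$. This number is multiplied by $\varrho$ at active steps and is otherwise unchanged.

If $\bar W_i^k\le4B$, then $\epsilon_i^k\ge(p\sqrt{n_0}/4B)^{1/(1-p)}$, so $W_i^k/\bar W_i^k\to1$ uniformly as $n_0\to\infty$. At an active step, $W_i^k=|g_i^k|\le B$. Induction therefore gives, for every block,
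$$\bar W_i^k\le4B,\qquad|W_i^{k+1}-W_i^k|\le\delta,\qquad|g_i^k|\le\bar W_i^k,\qquad\bar W_i^{k+1}\le\max\{\bar W_i^k,4|g_i^k|\}. \tag{4.2}$$
In particular, each block is active only finitely often.

At any step at which level $0$ is inactive, (4.1) gives
$$g_c=-2T/\eta-\eta G_1,\qquad\xi_{t_1}=T-6G_1-2g_{a_1}-g_{b_1}. \tag{4.3}$$

*Step 3: block $c$ falls behind.* Let $\theta_k=p(\mu^k\epsilon_0)^{p-1}$, and let $k_1$ be the last index with $\sqrt{n_0}\,\theta_k\le1$.

For $k\le k_1$ all $|g_i^k|\le1$. So $e$ and $e'$ are active and positive, and they share the parameter $\mu^k\epsilon_0\ge(p\sqrt{n_0})^{1/(1-p)}$. For large $n_0$ this gives
$$|g_e^k-g_{e'}^k|\le B\theta_k/(\mu^k\epsilon_0)\le\eta\theta_k.$$
Also $|G_1^k|\le\theta_k$, so the row of $c$ gives $|g_c^k|\le\eta\theta_k$.

We have $\theta_{k_1}\ge1/(2\sqrt{n_0})$, while $\bar W_c^0\to0$ as $\epsilon_0\to\infty$. Thus (4.2) yields $\bar W_c^{k_1}\le4\eta\theta_{k_1}$, and consequently
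$$\bar W_c^k\le4\eta\theta_k\qquad(k\ge k_1). \tag{4.4}$$

*Step 4: zero becomes absorbing for the signals.* Let $k_2>k_1$ be the first index with $\bar W_c^k\ge T/(4\eta)$. We claim that for all $k<k_2$ and all $j$,
$$W_{t_j}^k\le\delta,\qquad|\xi_{t_j}^{k+1}-u_{t_j}|\le T/2. \tag{4.5}$$

The first bound holds at $k=0$. If it holds at $k$, then each block $i$ of positive level has $|g_i^k|\le u_i+5\delta\le2u_i$. If such a block is inactive, it also has $|g_i^k|\ge u_i/2$. The signal rows then give
$$|\xi_{t_j}^{k+1}-u_{t_j}|\le26\delta+18\zeta_1T+T/4\le T/2.$$
This implies the first bound at $k+1$, proving the claim.

The index $k_2$ is finite. Otherwise all blocks would eventually be inactive, and (4.3) would contradict $|g_c|<T/(4\eta)$.

By (4.4), $\theta_{k_2}\ge m^{2/3}T/16>B$ for large $m$. All signals were active before $k_2$, so
$$p(\epsilon_{t_j}^k)^{p-1}>B\qquad(k\ge k_2).$$
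From then on $\epsilon_{t_j}^k\le1$, and a signal that vanishes remains zero.

Each block was inactive at some step before $k_2$, since otherwise $\bar W_i^{k_2}=\sqrt{n_0}\,\theta_{k_2}>4B$. For $i\in\{e,e'\}$, the row of $i$ gives $|g_i|\ge T$ at such a step. Combining these observations with (4.2), a block $i$ of level $j$ satisfies
$$\bar W_i^{k_2}\ge\zeta_jT/2\quad(j\ge0),\qquad\bar W_i^{k_2}\le8\zeta_jT\quad(j\ge1). \tag{4.6}$$

*Step 5: the levels separate in time.* For $0\le j\le m$, let $l_j$ be the first step $k\ge k_2$ at which all blocks of levels at most $j$ are inactive. Put $l_{-1}=k_2-1$.

By (4.2) and (4.6), a block of level $i$ is active at most $\log(8K/\zeta_i)/\log\varrho$ times from $k_2$ on. Each level has at most three blocks, so $(l_j-k_2)\log\varrho\le\Lambda_j$. It follows that
$$\bar W_i^k\le8\zeta_{j+1}T\exp(\Lambda_j)=T/100\qquad(k\le l_j,\ \text{level of $i$ greater than }j). \tag{4.7}$$

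The rows of $t_{j+2},\dots,t_{m+1}$ involve only blocks of level greater than $j$. The induction that proved (4.5) therefore continues for these signals through step $l_j$.

*Step 6: the signals vanish one by one.* We prove by induction on $j$ that $t_1,\dots,t_{j+1}$ vanish in $\xi^{l_j+1}$.

Write $t=t_{j+1}$. By Steps 4 and 5, this signal has the sign of its target in $\xi^{l_{j-1}+1}$. We first show that it cannot jump over zero. Suppose that $\xi_t^k\xi_t^{k+1}<0$ for some $k$ with $l_{j-1}<k\le l_j$. Let
$$\Delta g=g^k-g^{k-1},\qquad\Delta\xi=\xi^{k+1}-\xi^k=-H\Delta g.$$

The product $\Delta g_i\Delta\xi_i$ is positive for $i=t$. It is zero for the earlier signals, by the induction hypothesis. For every other group, monotonicity of $\partial|\cdot|$ and $|W_i^k-W_i^{k-1}|\le\delta$ give $\Delta g_i\Delta\xi_i\ge-\delta|\Delta\xi_i|$. Hence
$$\tfrac1{35}\|\Delta\xi\|^2\le-\Delta g^T\Delta\xi\le\delta\sqrt{3m+4}\,\|\Delta\xi\|.$$
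For large $T$ this forces $\|\Delta\xi\|\le1$ and $\|\Delta g\|\le74\|\Delta\xi\|<p2^{p-1}$. But then $|\xi_t^k|\le1$, so $|\Delta g_t|\ge W_t^k\ge p2^{p-1}$, a contradiction.

Thus $\xi_t^{l_j+1}$ is either zero or has the sign of its target. We exclude the second possibility using the equations at step $l_j$.

If $j=0$, it would give $\xi_{t_1}<0$ and $G_1<0$. This contradicts (4.3) and (4.7).

If $j\ge1$, then $\xi_{t_j}=0$ and all blocks of levels at most $j$ vanish. Eliminate their multipliers from (4.1), using (4.3) when $j=1$. We obtain
$$0=T-2G_j-4G_{j+1}+r_1,\qquad\xi_{t_{j+1}}=T-4G_j-22G_{j+1}+r_2.$$
The remainders contain only targets of positive level and multipliers covered by (4.7), so $|r_1|\le7T/100$ and $|r_2|\le9T/100$. Therefore
$$\xi_{t_{j+1}}+14G_{j+1}=-T+r_2-2r_1<0.$$
This is impossible if $\xi_{t_{j+1}}>0$, and the induction is complete.

All signals eventually remain at zero, and so do all blocks. Hence $x^k=0$ for all large $k$. ∎
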